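# On the sparsity scales that permit covariance estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that the rows of $f(\Sigma^*)$, a spectral transformation of a $p\times p$ covariance matrix, lie in an $\ell_q$ ball of radius $s$. For the identity transformation, the spectral norm error attainable from $n$ observations is $s\{(\log p)/n\}^{(1-q)/2}$. The same rate has been claimed for the matrix logarithm. We show that for $q$ near one no estimator attains it. The setting is Gaussian data, eigenvalues in a fixed interval, and an analytic monotone $f$. If $f^{-1}$ is not a rational function, $s$ is any positive power of $n$ and $p$ is a sufficiently large power of $n$, then the minimax error is at least of order $n^{-8(1-q)^2}$. For $q>10/11$, consistent estimation becomes impossible at radii where the usual rate still tends to zero. Upper bounds give a classification for slowly growing $s$ and polynomially growing $p$: the usual exponent is attainable on every scale if $q<2/3$, whereas for $0.93\le q<1$ it is attainable if and only if $f^{-1}$ is rational.

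*Some key words:* Approximate sparsity; Broken sample; Jacobi matrix; Matrix logarithm; Matrix transformation; Minimax lower bound.

## 1. INTRODUCTION

A large covariance matrix $\Sigma^*$ can be estimated in the spectral norm when either it or its inverse is sparse. If $\sum_v|\Sigma^*_{uv}|^q\le s$ for every row $u$, thresholding has error of order

$$s\,r^{1-q},\qquad r=\{(\log p)/n\}^{1/2}\tag{1}$$

(Bickel & Levina, 2008), and this is optimal (Cai & Zhou, 2012). Cai et al. (2016) and Ren et al. (2015) give corresponding results for the inverse.

Battey (2019) proposed that sparsity be sought instead in a transformation $f(\Sigma^*)$, the leading example being the logarithm. Corollary 3 and Theorem 2 of that paper state that the rate (1) carries over. They rest on its Theorem 1, according to which elementwise closeness of two well-conditioned matrices is inherited by their transforms. That statement is incorrect. With $u=(p-1)^{-1/2}(0,1,\ldots,1)^T$, the matrix $I+(e_1u^T+ue_1^T)/2$ converges elementwise to $I$, yet the first diagonal entry of its logarithm is $\frac12\log(3/4)$ for every $p$.

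The more substantial question is whether some other estimator achieves (1), so that the choice of scale is statistically free. We show that in general none does. For $q$ near one, the scales that retain the exponent in (1) are exactly those whose inverse is a rational function. They include the identity and the reciprocal, but not the logarithm.

Earlier work on the logarithmic scale concerns modelling (Chiu et al., 1996), penalized estimation (Deng & Tsui, 2013) and the structure induced by exact zeros (Battey, 2017; Rybak & Battey, 2021). Zwiernik (2023) gives convex estimators under known linear restrictions on $f(\Sigma^*)$, with rates governed by the model dimension. Koltchinskii (2017) studies smooth functionals of an unstructured covariance matrix. The closest lower bounds are those of Cai & Zhou (2012), Cai et al. (2016) and Ren et al. (2015), which concern the two classical scales.

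The following notation is used. The spectral, Frobenius, nuclear and elementwise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The sum of the absolute entries of $A$ is $|A|_1$, and $\langle A,B\rangle={\rm tr}(A^TB)$. The spectral norm is at most the largest absolute row or column sum. Mutual information is $I(\cdot\,;\cdot)$, $x_+=\max(x,0)$ and $0^0=0$. Constants $c$ and $C$ may change between appearances and never depend on $n$, $p$ or $s$.

The results are stated in § 2 and proved in §§ 3 and 4.

## 2. MINIMAX RISK UNDER SPARSITY ON A TRANSFORMED SCALE

### 2.1. General discussion

We observe $n$ independent $N_p(0,\Sigma^*)$ vectors, where $p\ge n\ge2$. Fix a compact interval $\mathcal I\subset(0,\infty)$ of positive length. The following is assumed throughout.

*Condition* 1. The function $f$ is real analytic on a neighbourhood of $\mathcal I$, and $f'\ne0$ on $\mathcal I$.

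Replacing $f$ by $-f$ if necessary, we take $f$ to be increasing. Write $J=f(\mathcal I)$ and $g=f^{-1}$. Two classes of covariance matrices with spectrum in $\mathcal I$ are considered.

* The class $\mathcal F(s,q)$ requires $\max_u\sum_v|f(\Sigma)_{uv}|^q\le s$. This is the sparsity condition of Battey (2019).
* The class $\mathcal G(s,\delta)$ requires that, in every row of $f(\Sigma)$, the entries other than the $s$ largest in modulus have absolute sum at most $\delta$.

In both, $s\ge1$. The minimax risk over a class $\mathcal C$ is $R(\mathcal C)=\inf_{\hat\Sigma}\sup_{\Sigma^*\in\mathcal C}E\|\hat\Sigma-\Sigma^*\|_{\rm op}$.

### 2.2. Lower bounds

**THEOREM 1.** *Suppose that $g$ is not a rational function. Fix $0<q<1$, $\alpha>0$ and $\beta\ge0$ such that*

$$(2-q)^2\beta>8(1-q)^2-(6-5q)\alpha.\tag{2}$$

*There are constants $c,C>0$ such that, for all sufficiently large $n$, all $p\ge n^C$ and all $s\ge n^\alpha$, the class $\mathcal C=\mathcal F(s,q)$ satisfies*

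$$\inf_{\hat\Sigma}\sup_{\Sigma^*\in\mathcal C}{\rm pr}\big(\|\hat\Sigma-\Sigma^*\|_{\rm op}\ge cn^{-\beta}\big)\ge1/2.\tag{3}$$

Two choices of $\beta$ are of particular interest. For every $\alpha>0$ we may take $\beta=8(1-q)^2/(2-q)^2$. The best possible exponent is therefore at most quadratic in $1-q$, while the exponent in (1) is linear.

We may also take $\beta=0$ once $\alpha>8(1-q)^2/(6-5q)$, and then no estimator is uniformly consistent. For $q>10/11$ this threshold is smaller than $(1-q)/2$, the threshold below which (1) tends to zero when $p$ is polynomial in $n$.

The same construction shows that a small error in a sparsity assumption can be greatly magnified.

**THEOREM 2.** *Suppose that $g$ is not rational. Fix $\alpha,b_0>0$ and $\beta\ge0$ with $\beta>2b_0-\alpha/2$. There are constants $c,C>0$ such that (3) holds for $\mathcal C=\mathcal G(s,\delta)$, for all sufficiently large $n$ and all $p\ge n^C$, $s\ge n^\alpha$ and $\delta\ge n^{-b_0}$.*

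Thus an approximation error $\delta$ costs nearly $\min(1,s^{1/2}\delta^2)$. An error $\delta=s^{-1/5}$, for instance, precludes consistency in sufficiently high polynomial dimension, however large a power of $s$ the sample size may be.

### 2.3. Upper bounds and a classification of scales

**THEOREM 3.** *For every scale satisfying Condition 1 there are constants $c,C>0$ such that*

$$R\{\mathcal G(s,\delta)\}\le C(\delta+sr)\quad\text{whenever}\quad s^{1/2}(\delta+sr\log p)\le c.$$

*Consequently, for $0\le q<2/3$ and with different constants, $R\{\mathcal F(s,q)\}\le Csr^{1-q}$ whenever $s^{3/2}r^{1-3q/2}\log p\le c$.*

By Theorem 2, the power $1/2$ in the restriction $s^{1/2}\delta\le c$ cannot be reduced when $g$ is not rational.

**PROPOSITION 1.** *If $g$ is a ratio of polynomials of degrees at most $d$, then $R\{\mathcal F(s,q)\}\le Cs^{4d}r^{1-q}$ for every $0\le q<1$.*

Say that a scale *attains the thresholding exponent at $q$* if, for every $\epsilon>0$, there is an $\alpha>0$ with the following property: for every fixed $C$,

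$$R\{\mathcal F(n^\alpha,q)\}\le n^{-(1-q)/2+\epsilon}$$

for all sufficiently large $n$ and all $n\le p\le n^C$.

**COROLLARY 1.** *If $q<2/3$, every scale satisfying Condition 1 attains the thresholding exponent. If $0.93\le q<1$, such a scale attains it if and only if $f^{-1}$ is rational.*

*Proof.* The positive assertions follow from Theorem 3 and Proposition 1. The negative one follows from Theorem 1, since $8(1-q)^2/(2-q)^2<(1-q)/2$ for $0.93\le q<1$. □

## 3. CONSTRUCTION OF THE LOWER BOUNDS

### 3.1. Reduction to a single construction

The normalized adjacency matrix of a good $D$-regular expander is sparse. It has one eigenvalue equal to one, with a delocalized eigenvector, and its other eigenvalues are roughly of order $D^{-1/2}$. After random sign changes, a delocalized spike cannot be estimated on its own when the dimension greatly exceeds $n$. Ordinarily it is the small eigenvalues that reveal the signs.

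We add a multiple of such a matrix to $f(\Sigma)$ and cancel the effect of its small eigenvalues exactly. The cancellation uses the second-order effect of weak couplings, of strength $\eta$, to auxiliary variables. The surviving spike can then be nearly as large as $D^{1/2}\eta^2$. The difficulty is to do this while keeping $f(\Sigma)$ sparse and the auxiliary variables uninformative.

A gap between the first two eigenvalues is used by Kumar et al. (2026) to defeat a particular thresholding algorithm. Our other ingredients are random Cayley graphs (Alon & Roichman, 1994), random signings (Bilu & Linial, 2006), the digitwise factorization of the Walsh transform (Yates, 1937) and moment matching (e.g., Lepski et al., 1999).

**PROPOSITION 2.** *Suppose that $g$ is not rational. Fix $a,b,\epsilon>0$ and $\beta\ge0$ with $\beta>2b-a/2$. There are constants $c,C>0$ such that, for large $n$ and $p\ge n^C$, (3) holds for the class of matrices $\Sigma$ with spectrum in $\mathcal I$ for which every row of $f(\Sigma)$ is a sum of four vectors having, respectively:*

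(i) *at most $n^\epsilon$ nonzero entries, each bounded by $C$;*

(ii) *at most $n^{a+\epsilon}$ nonzero entries and $\ell_1$-norm at most $n^{-\beta}$;*

(iii) *at most $n^{(2-2b)_++\epsilon}$ nonzero entries and $\ell_1$-norm at most $n^{-b}$;*

(iv) *at most $n^{a+2+\epsilon}$ nonzero entries and $\ell_1$-norm at most $n^{-1/\epsilon}$.*

*Proof of Theorem* 1. Put $\kappa=1-q$, $b_0=(2\kappa-\alpha)_+/(1+\kappa)<1$ and $a_0=(4b_0-2\beta)_+$. Then $\kappa a_0-q\beta<\alpha$: this is immediate if $a_0=0$, and is equivalent to (2) otherwise. Choose $a>a_0$ with $\kappa a-q\beta<\alpha$, and then $b\in(b_0,1)$ with $\beta>2b-a/2$. Since $b>b_0$, we also have $\kappa(2-2b)-qb<\alpha$.

A vector $x$ with $m$ nonzero entries satisfies $\sum|x_v|^q\le m^\kappa\|x\|_1^q$. The sum of $q$th powers along a row in Proposition 2 is therefore at most

$$Cn^\epsilon+n^{\kappa(a+\epsilon)-q\beta}+n^{\kappa(2-2b+\epsilon)-qb}+n^{\kappa(a+2+\epsilon)-q/\epsilon},$$

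which is $o(n^\alpha)$ for small enough $\epsilon$. □

*Proof of Theorem* 2. Choose $0<a<\alpha$ and $b>b_0$ with $\beta>2b-a/2$. For small $\epsilon$, the vectors (i) and (ii) have $o(n^\alpha)$ nonzero entries, while (iii) and (iv) have $\ell_1$-norm $o(n^{-b_0})$. □

The rest of this section proves Proposition 2.

### 3.2. A shift that leaves a marginal covariance unchanged

Write $J=[x_0-4\zeta,x_0+4\zeta]$ and $J_0=[x_0-2\zeta,x_0+2\zeta]$. Let $T$ be the $K\times K$ tridiagonal matrix with diagonal entries $x_0$ and adjacent entries $\zeta$. Its spectrum lies in $J_0$. For a symmetric matrix $U$ with spectrum in $J_0$, define

$$\mathcal J(\mu,\eta,U)=\begin{pmatrix}T+\mu I&\eta\,e_Ke_1^T\\ \eta\,e_1e_K^T&U\end{pmatrix}.$$

For $|\mu|,|\eta|\le\zeta$ this has spectrum in $J$. Let $B(\mu,\eta,U)$ be the leading $K\times K$ block of $g\{\mathcal J(\mu,\eta,U)\}$.

**LEMMA 1.** *Suppose that $g$ is not rational, and fix $K\ge2$ and $k\ge1$. There exist $c_0\in(0,\zeta]$, $c_1>0$ and, for $|\eta|,|\tau|\le c_0$, symmetric tridiagonal matrices $U(\eta,\tau)$ of order $K'=2k+2K$ with spectrum in $J_0$, such that:*

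(a) *the first $k$ rows of $U(\eta,\tau)$ do not depend on $(\eta,\tau)$, and $U(\eta,0)=U_0$ does not depend on $\eta$;*

(b) $B\{\eta^2\tau,\eta,U(\eta,\tau)\}=B(0,\eta,U_0)$;

(c) $\|B(\gamma,\eta,U_0)-B(0,\eta,U_0)\|_{\rm op}\ge c_1\gamma$ *for* $0\le\gamma\le c_0$.

*Proof.* Let $\mathcal V$ be the space of symmetric $K\times K$ matrices $V$ with $(TV-VT)_{ij}=0$ for all $i,j<K$. These equations determine $V_{i+1,j}$, for $j<K$, from the preceding rows. Thus $V$ is determined by its first row and last column, and $\dim\mathcal V\le2K-1$.

Put $P(z)=\det(zI-T)$ and $v(z)=P(z)(zI-T)^{-1}e_K$. By Cramer's rule, $v_i$ is a polynomial of exact degree $i-1$. Write

$$v(z)v(z)^T=\sum_{i=0}^{2K-2}z^iV_i.$$

Since $(Tv)_i=zv_i$ for $i<K$, every $V_i$ lies in $\mathcal V$. The entries of $vv^T$ span the polynomials of degree at most $2K-2$, so the $V_i$ are linearly independent. They are therefore a basis of $\mathcal V$.

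Suppose that $e_1^T(zI-U)^{-1}e_1=\psi(z)=\sum_j\omega_j/(z-\theta_j)$, with $\theta_j\in J_0$. The Schur complement formula gives

$$B(\mu,\eta,U)=\frac1{2\pi\mathrm i}\oint g(z)\big\{(z-\mu)I-T-\eta^2\psi(z)e_Ke_K^T\big\}^{-1}dz,\tag{4}$$

where the contour is fixed and surrounds $J$ within the domain of analyticity of $g$. The inverse in (4) commutes with $T+\eta^2\psi(z)e_Ke_K^T$, so it satisfies the equations defining $\mathcal V$.

Put $y=\eta^2$ and $\mu=y\tau$, and define $\Phi(y,\tau,\omega)=\{B-g(T)\}/y$ through (4). This function takes values in $\mathcal V$ and extends analytically across $y=0$, where

$$\Phi(0,\tau,\omega)=\tau g'(T)+\sum_j\omega_j\sum_{i=0}^{2K-2}\phi_i(\theta_j)V_i,\qquad \phi_i(\theta)=\frac1{2\pi\mathrm i}\oint\frac{g(z)z^i}{P(z)^2(z-\theta)}\,dz.$$

By the residue theorem, $\phi_i(\theta)$ is $g(\theta)\theta^i/P(\theta)^2$ plus a rational function of $\theta$. Because $g$ is not rational, the $K'$ functions

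$$1,\theta,\ldots,\theta^{2k},\phi_0(\theta),\ldots,\phi_{2K-2}(\theta)$$

are linearly independent on $J_0$. Choose $\theta_1,\ldots,\theta_{K'}\in J_0$ at which their evaluation matrix is nonsingular, and let $\omega^0$ be the uniform probability vector. Consider the $K'$ scalar equations

$$\sum_j(\omega_j-\omega_j^0)\theta_j^i=0\quad(i=0,\ldots,2k),\qquad\Phi(y,\tau,\omega)=\Phi(y,0,\omega^0).$$

At $y=\tau=0$ they are solved by $\omega^0$, and their Jacobian in $\omega$ is the evaluation matrix. The implicit function theorem gives a positive solution $\omega(y,\tau)$ near the origin, with $\omega(y,0)=\omega^0$.

Consider the probability measure with masses $\omega_j(\eta^2,\tau)$ at the points $\theta_j$. Let $U(\eta,\tau)$ be its Jacobi matrix, that is, the matrix of multiplication by $\theta$ in its basis of orthonormal polynomials. This matrix is tridiagonal, has eigenvalues $\theta_j$ and has the required $\psi$. Its first $k$ rows depend only on moments of order at most $2k$. This proves (a) and (b).

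Finally, $\partial B(\mu,\eta,U_0)/\partial\mu$ is continuous and equals the positive-definite matrix $g'(T)$ at the origin. Reducing $c_0$ gives (c). □

This is the only place where nonrationality is used.

### 3.3. Assembly of the matrix

*Parameters.* Let $t$ be the power of two in $[n^{\epsilon/6},2n^{\epsilon/6})$, and put

$$k=\lceil6/\epsilon\rceil+1,\quad N=t^k,\quad h=\lceil18/\epsilon^2\rceil,\quad D=\lceil n^a\rceil,\quad\eta=n^{-b}.$$

Let $l$ be the least positive integer for which $M=t^l\ge N^2\eta^2$. Then $l\le2k$, and

$$N\ge nt,\qquad M\le Cn^{(2-2b)_++5\epsilon/6}.\tag{5}$$

Apply Lemma 1 with $K=2l+2$. Only finitely many values of $l$ can occur, so its constants may be taken independent of $n$. Set $\gamma=\min(c_0,1)n^{-\beta}$.

Let $E$ be the binary vector space with $t$ elements, and put $\Gamma=E^k$ and $H=E^l$. Choose $y_1,\ldots,y_t\in H$ and $(x_u,z_{u1},\ldots,z_{uh})\in\Gamma\times H^h$ for $u=1,\ldots,D$, and define

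$$\rho(\chi)=\frac1t\sum_{v=1}^t(-1)^{\chi\cdot y_v},\qquad W(\xi,\chi_1,\ldots,\chi_h)=\frac1D\sum_{u=1}^D(-1)^{\xi\cdot x_u+\sum_i\chi_i\cdot z_{ui}}.$$

There are only polynomially many arguments. For large $n$, Hoeffding's inequality and a union bound show that the points can be chosen so that

$$|\rho|\le t^{-1/3},\qquad|W|\le D^{-1/2}\log n\tag{6}$$

at all nonzero arguments.

*Chains.* A word is a finite sequence of nonzero elements of $H$. For a word $w=(\chi_1,\ldots,\chi_j)$ of length $0\le j\le h$ and for $\xi\in\Gamma$, set

$$\mu_{w,\xi}=\gamma\rho_w\,W(\xi,\chi_1,\ldots,\chi_j,0,\ldots,0),\qquad\rho_w=\prod_{i\le j}\rho(\chi_i).\tag{7}$$

For the empty word, $\mu_{\emptyset,0}=\gamma$. Every other shift is $o(\eta^2)$, uniformly, by (6) and the assumption $\beta+a/2>2b$.

Put $U_{\emptyset,0}=U_0$, and otherwise $U_{w,\xi}=U(\eta,\mu_{w,\xi}/\eta^2)$. Let $\tilde A$ be the direct sum of the following matrices:

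* the chain $\mathcal J(\mu_{w,\xi},\eta,U_{w,\xi})$, for each $\xi$ and each word of length at most $h$;
* for the same $(w,\xi)$, a further $M-1$ isolated copies of $U_{w,\xi}$, indexed by $\chi\in H\setminus\{0\}$;
* a half chain, equal to the leading block of $T$ of order $l+1$, for each $\xi$ and each word of length $h+1$.

The coordinates belonging to the matrices $U_{w,\xi}$ are called *auxiliary*, and the others *main*. The copy of $U_{w,\xi}$ inside a chain is given the index $\chi=0$. The spectrum of $\tilde A$ lies in $J$, and its order is $p_0\le n^C$.

*Change of basis.* On $\mathbb R^\Gamma$ or $\mathbb R^H$, let $F_i$ apply the Walsh matrix $\{t^{-1/2}(-1)^{x\cdot y}\}_{x,y\in E}$ to each of the first $i$ factors. Write $F_\Gamma$ and $F_H$ for the full transforms. These matrices are symmetric and orthogonal, and have two further properties:

* $F_iF_{i+1}$ has $t$ nonzero entries in each row;
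* conjugation by $F_i$ takes the diagonal matrix of a character $\chi\mapsto(-1)^{\chi\cdot z}$ to a signed permutation matrix.

For each word $w$ of length at most $h$ and each $i=0,\ldots,l$, form a *layer* $(w,i)$ of main coordinates indexed by $(\xi,\chi)\in\Gamma\times H$. Its coordinate $(\xi,0)$ is site $l+2+i$ of chain $(w,\xi)$. For $\chi\ne0$, its coordinate $(\xi,\chi)$ is site $l+1-i$ of the chain or half chain $(w\chi,\xi)$, where $w\chi$ denotes concatenation. The layers partition the main coordinates, apart from the first $l+1$ sites of the chains of the empty word.

Define $A$ by conjugating $\tilde A$ with the orthogonal matrix that acts as follows:

* as $F_\Gamma\otimes F_i$ on layer $(w,i)$;
* as $F_\Gamma$ on each of the first $l+1$ sites of the empty word;
* as $F_{(k+1-i)_+}\otimes F_H$ on the $i$th auxiliary sites of word $w$, which are indexed by $\Gamma\times H$.

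Put $\Sigma^\circ=g(A)$. Its spectrum lies in $\mathcal I$.

**LEMMA 2.** *For large $n$, every row of $A$ has the form described in Proposition 2.*

*Proof.* First omit the shifts $\mu_{w,\xi}$ and the couplings $\eta$. In $\tilde A$, consecutive layers are joined by $\zeta I$, which becomes $\zeta I\otimes F_iF_{i+1}$. The two halves of a chain meet at sites on which only $F_\Gamma$ acts, so that junction still contributes one entry per row. The diagonal $x_0I$ is unchanged.

By Lemma 1(a), auxiliary sites $i\le k$ have constant diagonal entries and are joined to sites $i+1$ by a multiple of the identity. After conjugation each such junction has $t$ nonzero entries per row. For $i>k$ the index $\xi$ is not transformed and the entries do not depend on $\chi$, so those blocks stay diagonal. Altogether each row has at most $2t+2$ bounded entries, giving (i).

Next consider the shifts on layer $(w,i)$, where $w$ has length $j<h$. By (7), the shift at $(\xi,\chi)$ is

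$$\frac{\gamma\rho_w}{Dt}\sum_{u=1}^D\sum_{v=1}^t\pm(-1)^{\xi\cdot x_u+\chi\cdot(z_{u,j+1}+y_v)},$$

where the signs depend only on $u$ and $w$. This formula also holds at $\chi=0$, because $\rho(0)=1$. After conjugation we obtain $\gamma\rho_w$ times an average of $Dt$ signed permutation matrices. On the first $l+1$ sites of the empty word we similarly obtain $\gamma$ times an average of $D$ permutation matrices. This gives (ii).

If $w$ has length $h$, the shift at $(\xi,\chi)$ is $\mu_{w,\xi}M^{-1}\sum_{y\in H}(-1)^{\chi\cdot y}$. It becomes $\gamma\rho_w$ times an average of $DM$ signed permutation matrices. As $|\rho_w|\le t^{-h/3}\le n^{-1/\epsilon}$, this gives (iv).

Finally, layer $(w,l)$ is joined to the first auxiliary sites of $w$ by $\eta I\otimes e_0e_0^T$, where $e_0$ is the basis vector at $\chi=0$. Both sides are transformed by $F_\Gamma\otimes F_H$, so the junction becomes $\eta I\otimes M^{-1}11^T$. With (5), this gives (iii). □

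After the change of basis, each main variable has an index $j\in\Gamma$, and the main variables with a given $j$ form a *unit*. Each auxiliary variable has a word and an index in $H$, and those sharing both form a *group*.

**LEMMA 3.** *Under $\Sigma^\circ$, the main variables have covariance matrix*

$$I_N\otimes\Sigma_1+N^{-1}11^T\otimes\Delta,\tag{8}$$

*where $\Sigma_1$ has spectrum in $\mathcal I$, $\|\Delta\|_{\rm op}\ge c_1\gamma$ and $\|\Delta\|_F\le C$. The covariance between any one group and all other variables has squared Frobenius norm at most $C/(nt)$.*

*Proof.* The main part of $g(\tilde A)$ is block diagonal. By Lemma 1(b), every chain other than $(\emptyset,0)$ contributes the same block $B(0,\eta,U_0)$. The blocks of the half chains do not depend on $\xi$. On the main variables the change of basis has the form $F_\Gamma\otimes O$, with $O$ orthogonal. Hence (8) holds, with $\Delta$ orthogonally similar to $\{B(\gamma,\eta,U_0)-B(0,\eta,U_0)\}\oplus0$. Lemma 1(c) gives the lower bound on its norm. All the blocks have bounded order and are principal submatrices of matrices with spectrum in $\mathcal I$, which gives the other two properties.

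Let $A^-$ be obtained from $A$ by deleting the couplings $\eta$, leaving the $U_{w,\xi}$ unchanged. Its auxiliary part for each word acts as the identity on the factor $\mathbb R^H$. Each group is therefore uncorrelated with all other variables under $g(A^-)$.

In the original basis, $g(A)-g(A^-)$ is supported on the chains and has Frobenius norm at most $C\eta$ on each. Its auxiliary rows for word $w$ thus have total squared norm at most $CN\eta^2$, and vanish unless $\chi=0$. The transform $F_H$ divides this total equally among the $M$ groups of $w$. Each receives at most $CN\eta^2/M\le C/N\le C/(nt)$. □

### 3.4. Concealment of the auxiliary variables

We use the following result on broken samples, due to Bai & Hsing (2005) and given in general form by Jiao et al. (2025, Theorem 1). Take $L$ independent pairs with a common law, and permute their second members uniformly at random. Suppose that the likelihood ratio of one pair, relative to the product of its marginals, is a square-integrable kernel with singular values $1=d_0\ge d_1\ge\cdots$. Then, under independence, the second moment of the likelihood ratio of the permuted sample is the coefficient of $z^L$ in $\prod_{j\ge0}(1-zd_j^2)^{-1}$.

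**LEMMA 4.** *Let $(X_i,Z_i)$, $i=1,\ldots,L$, be independent. Suppose that each pair consists of $n$ independent observations from one partitioned centred Gaussian distribution, with covariance spectrum in $\mathcal I$ and cross-covariance $\Sigma_{12}$. Let $\pi$ be an independent uniform permutation. If $n\|\Sigma_{12}\|_F^2$ is below a constant depending only on $\mathcal I$, then*

$$I\{(X_i)_{i\le L};(Z_{\pi(i)})_{i\le L}\}\le\log2.$$

*Proof.* The canonical correlations $\varrho_j$ satisfy $\sum\varrho_j^2\le C\|\Sigma_{12}\|_F^2$. The chi-squared divergence of one pair from independence is therefore

$$\sum_{j\ge1}d_j^2=\prod_j(1-\varrho_j^2)^{-n}-1\le1/2.$$

The coefficient described above is at most $\prod_{j\ge1}(1-d_j^2)^{-1}\le2$. By Jensen's inequality, the mutual information is at most its logarithm. □

*Proof of Proposition* 2. Hoeffding's inequality and greedy selection give a set $\mathcal S\subset\{-1,1\}^\Gamma$ of size at least $e^{N/8}/2$ whose distinct members satisfy $|\sigma^T\sigma'|\le N/2$.

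Let $m$ be the number of groups. Start from $m$ independent replicas of $N(0,\Sigma^\circ)$. Draw $\sigma_1,\ldots,\sigma_m$ uniformly from $\mathcal S$, and multiply unit $j$ of replica $i$ by $\sigma_{ij}$. For each group $v=1,\ldots,m$, permute its $m$ copies among the replicas by a uniform permutation $\pi_v$. All these choices are independent and are held fixed across the $n$ observations.

Append independent variables of variance $g(x_0)$ to reach any dimension $p\ge p_0^2$. This defines a prior on $\Sigma^*$. Matrix functions commute with conjugation by signed permutations, so Lemma 2 shows that the prior is supported on the required class.

Write $\sigma=(\sigma_1,\ldots,\sigma_m)$, let $Y$ be the data on the main variables, and let $Z_v$ be the data on all copies of group $v$. In replica $i$ the main variables have covariance

$$I_N\otimes\Sigma_1+N^{-1}\sigma_i\sigma_i^T\otimes\Delta.\tag{9}$$

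For centred Gaussian laws with covariance spectra in $\mathcal I$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance between the covariances. Comparing (9) with $I_N\otimes\Sigma_1$ gives $I(\sigma;Y)\le Cmn$.

Let $X^{(v)}$ be the data outside group $v$ in all replicas, before any sign change or permutation. The variables $(\sigma,Y,Z_1,\ldots,Z_{v-1})$ are a function of $X^{(v)}$ and $(\sigma,\pi_1,\ldots,\pi_{v-1})$, and the latter collection is independent of $(X^{(v)},Z_v)$. Since $t\to\infty$, Lemmas 3 and 4 give, for large $n$,

$$I(\sigma;Z_v\mid Y,Z_1,\ldots,Z_{v-1})\le I(X^{(v)};Z_v)\le\log2.$$

By the chain rule, the whole sample carries information at most $Cmn$ about $\sigma$. The $\sigma_i$ are independent, so it carries information at most $Cn$ about one of them.

For distinct $\sigma_i,\sigma_i'\in\mathcal S$, the principal submatrices (9) are separated in spectral norm by

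$$\{1-(\sigma_i^T\sigma_i'/N)^2\}^{1/2}\|\Delta\|_{\rm op}\ge c_1\gamma/2.$$

An estimator with error less than $c_1\gamma/4$ therefore identifies $\sigma_i$. By Fano's inequality this has probability at most $(Cn+\log2)/\log|\mathcal S|$, which tends to zero because $N\ge nt$. □

## 4. CONSTRUCTION OF THE ESTIMATORS

### 4.1. Rational inverse transformations

Let $S$ be the sample covariance matrix of $n'\ge\log p$ observations, and let $Z$ be a fixed matrix of bounded Frobenius norm. Bernstein's inequality for weighted chi-squared variables gives, for a suitable $C_0$,

$${\rm pr}\big[|\langle Z,S-\Sigma^*\rangle|>C_0\{(\log p)/n'\}^{1/2}\big]\le p^{-5}.\tag{10}$$

*Proof of Proposition* 1. We may assume that $r\le1$. Choose $\hat\Sigma\in\mathcal F(s,q)$ nearest to the sample covariance matrix in the elementwise norm. By (10), $\|\hat\Sigma-\Sigma^*\|_{\max}\le Cr$ except with probability $p^{-3}$.

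Write $g=P/Q$ in lowest terms, $A=f(\Sigma^*)$ and $\hat A=f(\hat\Sigma)$. Then

$$Z=Q(\hat A)(\Sigma^*-\hat\Sigma)Q(A)=Q(\hat A)P(A)-P(\hat A)Q(A).$$

The absolute row sums of $A$ and $\hat A$ are at most $Cs$, so the first expression gives $\|Z\|_{\max}\le Cs^{2d}r$. The largest row sum of $q$th powers is subadditive and submultiplicative. By the second expression, every row and column of $Z$ therefore has sum of $q$th powers at most $Cs^{2d}$. Hence $\|Z\|_{\rm op}\le Cs^{4d}r^{1-q}$.

Since $Q$ has no zero in $J$, the same bound holds for $\Sigma^*-\hat\Sigma$. The loss is bounded on the exceptional event. □

### 4.2. General transformations

We repeatedly linearize $f$ about a current estimate and test the linearization on fresh data, as in one-step estimation with sample splitting.

Let $\Sigma$ and $\Sigma_0$ have spectra in $\mathcal I$ and resolvents $G=(zI-\Sigma)^{-1}$ and $G_0=(zI-\Sigma_0)^{-1}$. With $E=\Sigma-\Sigma_0$, the resolvent identity gives

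$$f(\Sigma)-f(\Sigma_0)=\mathcal D_{\Sigma_0}E+\frac1{2\pi\mathrm i}\oint f(z)G_0EGEG_0\,dz,\tag{11}$$

where $\mathcal D_{\Sigma_0}E=(2\pi\mathrm i)^{-1}\oint f(z)G_0EG_0\,dz$ is the derivative of $f$ at $\Sigma_0$.

Also $\Sigma-\Sigma_0=\mathcal T\{f(\Sigma)-f(\Sigma_0)\}$, where $\mathcal T$ is the average of the derivative of $g$ along the segment from $f(\Sigma_0)$ to $f(\Sigma)$. The contour formulae show that $\mathcal D_{\Sigma_0}$ and $\mathcal T$ are uniformly bounded in both the spectral and Frobenius norms. In an eigenbasis, the derivative of $g$ multiplies entries by divided differences of $g$, each at least $\min_Jg'>0$. Therefore

$$\langle V,\mathcal TV\rangle\ge c\|V\|_F^2\tag{12}$$

for symmetric $V$.

*Proof of Theorem* 3. Put $m=\lceil3\log_2p\rceil$. Divide half of the sample into $m+1$ equal batches, discarding any remainder, with sample covariance matrices $S_0,\ldots,S_m$. Compute $S_{m+1}$ from the other half. The hypothesis ensures that each batch has at least $\log p$ observations. Let $\nu_j$ be the threshold in (10) for batch $j$, so that $\nu_j\le\nu=Cr(\log p)^{1/2}$ and $\nu_{m+1}\le Cr$.

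Define nested compact sets by

$$\mathcal C_0=\{\Sigma\in\mathcal G(s,\delta):\|\Sigma-S_0\|_{\max}\le\nu_0\},$$

$$\mathcal C_{j+1}=\{\Sigma\in\mathcal C_j:\|\mathcal D_{\hat\Sigma_j}(\Sigma-S_{j+1})\|_{\max}\le\nu_{j+1}\}.$$

Here $\hat\Sigma_j$ is a measurable choice from $\mathcal C_j$, or a fixed matrix with spectrum in $\mathcal I$ if that set is empty. The estimator is $\hat\Sigma_{m+1}$. Since $\hat\Sigma_j$ is independent of $S_{j+1}$, (10) shows that $\Sigma^*\in\mathcal C_{m+1}$ with probability at least $1-C/p$. We work on this event.

Put $\tau=C_1(\delta+s\nu)$, with $C_1$ chosen below, and let

$$\Psi_j=\sup_{\Sigma,\Sigma'\in\mathcal C_j}\sum_i\big\{|\lambda_i(\Sigma-\Sigma')|-\tau\big\}_+^2,$$

where the $\lambda_i$ are eigenvalues. The sum is the squared Frobenius distance from $\Sigma-\Sigma'$ to the spectral norm ball of radius $\tau$. We have $\Psi_0\le Cp$, and we show that $\Psi_{j+1}\le\Psi_j/2$.

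Take $\Sigma,\Sigma'\in\mathcal C_{j+1}$ and put $\Delta=f(\Sigma)-f(\Sigma')$. Split $\Sigma-\hat\Sigma_j=E_1+E_2$, where $E_2$ contains the eigenvalues exceeding $2\tau$ in modulus. Then

$$\|E_1\|_{\rm op}\le2\tau,\qquad2\tau\|E_2\|_*\le\|E_2\|_F^2\le4\Psi_j.$$

Do the same for $\Sigma'$, apply (11) to both matrices at $\hat\Sigma_j$, and subtract. This gives symmetric matrices satisfying

$$\Delta=Z+Q_1+Q_2,\qquad\|Z\|_{\max}\le2\nu_{j+1},\quad\|Q_1\|_{\rm op}\le C\tau^2,\quad\|Q_2\|_*\le C\Psi_j,$$

where $Q_2$ collects the remainder terms containing a factor of type $E_2$.

Let $\Pi$ retain the entries in the positions where $|\Delta_{uv}|>\delta/s$ and set the rest to zero. There are at most $4s$ such positions in each row, and $\|\Delta-\Pi\Delta\|_{\rm op}\le4\delta$. For any matrix $X$, bounding row and column sums gives

$$\|\Pi X\|_{\rm op}\le4s\|X\|_{\max},\qquad\|\Pi X\|_{\rm op}\le2s^{1/2}\|X\|_{\rm op}.$$

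By duality, $|\Pi X|_1\le4s\|X\|_*$ and $\|\Pi X\|_*\le2s^{1/2}\|X\|_*$. Thus $V=\Pi Q_2$ satisfies

$$|V|_1\le Cs\Psi_j,\qquad\|V\|_*\le Cs^{1/2}\Psi_j.$$

Writing $\Sigma-\Sigma'=\mathcal T\Delta$, we also obtain

$$\|\mathcal T(\Delta-V)\|_{\rm op}\le C(\delta+s\nu_{j+1}+s^{1/2}\tau^2).\tag{13}$$

The constants here do not depend on $C_1$. Choose $C_1$ large and then the constant in the hypothesis small, so that the right-hand side of (13) is at most $\tau$. Since $\|\Sigma-\Sigma'\|_{\max}\le2\nu$, (12) yields

$$c\|V\|_F^2\le\langle V,\Sigma-\Sigma'\rangle-\langle V,\mathcal T(\Delta-V)\rangle\le C(s\nu+s^{1/2}\tau)\Psi_j.$$

Reducing the constant in the hypothesis once more gives $\|\mathcal TV\|_F^2\le\Psi_j/2$. Together with (13), this proves that $\Psi_{j+1}\le\Psi_j/2$.

It follows that $\Psi_m\le Cp^{-2}$. The same decomposition with $j=m$ now gives

$$\|\hat\Sigma_{m+1}-\Sigma^*\|_{\rm op}\le C(\delta+sr+s^{1/2}\tau^2+p^{-1}).$$

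Under the hypothesis, $s^{1/2}\tau^2\le C(s^{1/2}\delta^2+s^{5/2}r^2\log p)\le C(\delta+sr)$. Also $p^{-1}\le r$, and the exceptional event contributes at most $C/p$ to the risk.

For the last assertion of the theorem, splitting entries at modulus $r$ shows that $\mathcal F(s,q)\subset\mathcal G(\lceil sr^{-q}\rceil,sr^{1-q})$. □

## 5. IMPLICATIONS

On matrices with spectrum in $\mathcal I$, the maps $\Sigma\mapsto\Sigma^{-1}$ and $\Sigma\mapsto f(\Sigma)$ are bi-Lipschitz in the spectral norm. Any estimate can be projected onto the parameter set at the cost of doubling its error. All the bounds therefore apply equally to estimation of the concentration matrix and of $f(\Sigma^*)$. In particular, the rate in Corollary 3 of Battey (2019) cannot be recovered in its stated generality by changing the pilot estimator or the thresholding rule.

Among the power scales $f(x)=x^c$, with $c\ne0$, Corollary 1 singles out those for which $1/c$ is an integer. For $q$ near one, the square root retains the thresholding exponent, whereas the square and the logarithm do not. The sparsity achieved by a transformation is thus not by itself a sufficient criterion for choosing it.

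The results have several limitations. The classification is open for $2/3\le q<0.93$, and the exponents in Theorem 1 are not claimed to be sharp. The lower bounds need $p$ to be a large power of $n$, and their constants may be very small. They use many small nonzero entries, so they say nothing about exact sparsity, $q=0$. Finally, the estimators in § 4 establish what is statistically attainable, and no claim is made about their computational cost.
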